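\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Global Identification of Mean-Tilted Intervals:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A loss identifies an interval when its expectation is minimized at that interval
and nowhere else. De Leon, Prado, and Sans\'o established this property for the
mean-tilted interval (MTI) loss by profiling out the half-width and
differentiating the profiled risk. We give a short proof with no profiling and
no differentiation. It rests on an exact formula: the excess risk of endpoints
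\(a\le b\) is the integral of \(|(y-a)(y-b)|\), under the response law, over the
symmetric difference between their interval and the target.

The proof recovers the full theorem and does not require a density. The same
calculation characterizes the minimizers for laws with atoms or support gaps,
and it describes the risk at and beyond the boundary tilts.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many intervals carry a given probability \(c\), and a loss for interval
estimation has to choose among them. For a sum of two quantile losses the choice
is easy to read off, because the problem separates into one convex problem for
each endpoint \citep{KoenkerBassett1978,BrehmerGneiting2021}. A loss that
couples the endpoints need not be convex in them. Its score equations then
locate candidates, and global optimality needs a further argument.

The residual-product loss of \citet{PouplinEtAl2024} is of this kind. It applies
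the check function to \((y-a)(y-b)\), and those authors derived the equation
giving its minimizers content \(c\). \citet{DeLeonEtAl2026a} added a linear tilt
and determined the placement. Their Theorem~2 states that the expected loss has
a unique global minimizer, the content-\(c\) interval whose retained mean
differs from the population mean by the tilt. They call it the mean-tilted
interval (MTI), and the mean-preserving interval (MPI) when the tilt is zero. As
outlined in their Section~4, the proof constructs the content-\(c\) radius at
every midpoint, profiles over the radius, and differentiates the resulting risk
by an envelope argument. The theorem assumes a positive continuous density.
Their sequel on regression and dynamic models restates the stationarity
equations and contains no other proof \citep{DeLeonEtAl2026b}.

Our proof writes down the target first and compares every competitor with it
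directly. The check function contains the indicator of the competing interval.
Replacing it by the indicator of the target can only lower the loss, and the
expectation of the lowered loss does not depend on the competitor. The amount
removed is therefore exactly the excess risk.

This device is classical. It is the sufficiency argument for the generalized
Neyman--Pearson lemma \citep[Section~3.6]{LehmannRomano2005}, and the two MPI
equations have the same form as the conditions on the acceptance region of an
unbiased two-sided test in an exponential family
\citep[Section~4.2]{LehmannRomano2005}. For the check function, the device is
the duality between regression quantiles and regression rank scores
\citep{GutenbrunnerJureckova1992}. A split of that function into a linear part
and a nonnegative remainder also underlies the identity of \citet{Knight1998}.
What we add is the observation that the MTI loss fits this pattern. None of
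these results is invoked in the proofs.

Three results follow. The first is a decomposition of the MTI risk that holds
for every law with a finite second moment. The second is the global
identification theorem, with weaker hypotheses and an explicit excess risk. The
third is a description of the minimizers at endpoint atoms, a population case
that \citet{DeLeonEtAl2026a} set aside, and at boundary tilts. All three concern
one univariate law and unrestricted endpoints. The tolerance procedures of that
paper are not treated here.

Section~\ref{sec:windows} fixes notation, and Section~\ref{sec:decomposition}
gives the decomposition. Section~\ref{sec:identification} states the theorem,
Section~\ref{sec:extensions} covers atoms and boundary tilts, and
Section~\ref{sec:discussion} compares the two proofs. The appended supplement
contains all proofs, with the complete proof of the theorem in
Section~\ref{sec:main-proof}.

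\section{Fixed-Content Windows and the Tilted Loss}
\label{sec:windows}

We follow the notation of \citet{DeLeonEtAl2026a}. Throughout, \(Y\) has
distribution function \(F\), mean \(\mu\), and \(\E(Y^2)<\infty\). Its quantile
function is \(Q(v)=\inf\{y:F(y)\ge v\}\) for \(0<v<1\). Only the law of \(Y\)
matters, so we take \(Y=Q(V)\) with \(V\) uniform on \((0,1)\). For a content
\(c\in(0,1)\), the window \(\{u<V<u+c\}\) has probability \(c\) and retained
mean
\[
M_c(u)=\E(Y\mid u<V<u+c)=\frac1c\int_u^{u+c}Q(v)\,dv,
\qquad 0\le u\le1-c.
\]
A tilt \(\delta\in\mathbb R\) is \emph{admissible} if
\[
M_c(0)-\mu<\delta<M_c(1-c)-\mu.
\]
Let \(\rho_c(r)=r\{c-\ind(r<0)\}\) be the check function. The expected MTI loss,
or risk, of finite roots \(a\le b\) is
\begin{equation}
R(a,b)=\E\bigl[\rho_c\{(Y-a)(Y-b)\}-c\delta(a+b-2Y)\bigr].
\label{eq:risk}
\end{equation}
The roots may coincide and may lie outside the support.

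\section{The Risk Decomposition}
\label{sec:decomposition}

The product residual \((Y-a)(Y-b)=Y^2-(a+b)Y+ab\) involves the roots only
through the coefficients of \(Y\) and \(1\). When it is averaged against a fixed
weight, its dependence on the roots is governed by two moments of that weight.
The proposition applies this remark to the weight \(c-J\), where \(J\) can be
read as the indicator of a reference interval.

\begin{proposition}[Risk decomposition]
\label{prop:decomposition}
Let \(J\) be a random variable with \(0\le J\le1\) and \(\E(J)=c\). For every
tilt \(\delta\) and all \(a\le b\),
\begin{equation}
R(a,b)=K_J+(a+b)\{\E(JY)-c(\mu+\delta)\}+D_J(a,b),
\label{eq:decomposition}
\end{equation}
where \(K_J=\E\{(c-J)Y^2\}+2c\delta\mu\) does not depend on the roots, and
\[
D_J(a,b)=\E\bigl\{|J-\ind(a<Y<b)|\,|(Y-a)(Y-b)|\bigr\}\ge0.
\]
\end{proposition}

If \(J\) indicates an interval with content \(c\) and retained mean
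\(\mu+\delta\), the middle term vanishes identically. The risk is then a constant
plus a penalty for disagreeing with that interval. At zero tilt,
\eqref{eq:risk} is the criterion for a quantile regression of \(Y^2\) on
\((1,Y)\), and \(1-J\) plays the role of the regression rank score.

\section{Global Identification}
\label{sec:identification}

The intermediate value theorem supplies a window with retained mean
\(\mu+\delta\), and Proposition~\ref{prop:decomposition} makes it a minimizer.
Every other interval disagrees with it on one side of one of its endpoints,
which gives uniqueness.

\begin{theorem}[Global identification with exact excess risk]
\label{thm:main}
Suppose that \(\E(Y^2)<\infty\), that \(F\) is continuous, and that \(F\) is
strictly increasing on the open interval \(S=\{y:0<F(y)<1\}\). For every
admissible tilt \(\delta\), the equation \(M_c(u)=\mu+\delta\) has exactly one
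solution \(u_\delta\), and \(0<u_\delta<1-c\). The pair
\[
a_\delta=Q(u_\delta),\qquad b_\delta=Q(u_\delta+c)
\]
satisfies \(a_\delta<b_\delta\) and is the unique global minimizer of \(R\) over
finite roots \(a\le b\). For all such roots,
\begin{equation}
R(a,b)-R(a_\delta,b_\delta)
=\int_{(a,b)\,\triangle\,(a_\delta,b_\delta)}|(y-a)(y-b)|\,dF(y),
\label{eq:excess}
\end{equation}
where \(\triangle\) is the symmetric difference of the two open intervals.
Finally, \(M_c(0)<\mu<M_c(1-c)\), so the MPI tilt \(\delta=0\) is admissible.
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~2 of \citet{DeLeonEtAl2026a}. Under
their hypotheses, \(S\) is the interior of the support, and \(F\) is continuous
everywhere and strictly increasing on \(S\). Their further requirements of
absolute continuity and a positive continuous density are not used. The
conditional version follows by taking \(F\) to be the law of \(Y\) given
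\(X=x\).

\section{Endpoint Atoms and Boundary Tilts}
\label{sec:extensions}

Proposition~\ref{prop:decomposition} assumes neither continuity nor
admissibility, so it also applies to cases that the theorem excludes. The
results of this section are not needed for Theorem~\ref{thm:main}.

\paragraph{Atoms and support gaps.}
A window on the probability scale may retain only part of an atom. Content and
retained-mean balance remain exact once the mass at each root is allocated
fractionally.

\begin{proposition}[Minimizers for general laws]
\label{prop:general}
Let \(F\) be any law with a finite second moment, and let \(\delta\) be
admissible. The equation \(M_c(u)=\mu+\delta\) has a solution in \((0,1-c)\),
and each solution gives a global minimizer \(a=Q(u)\), \(b=Q(u+c)\). A pair
\(a\le b\) is a global minimizer if and only if some function
\(q:\mathbb R\to[0,1]\), equal to one on \((a,b)\) and to zero outside
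\([a,b]\), satisfies
\begin{equation}
\E\{q(Y)\}=c,\qquad \E\{Yq(Y)\}=c(\mu+\delta).
\label{eq:balance}
\end{equation}
\end{proposition}

For an empirical law, \eqref{eq:balance} is the fractional balance that
\citet[Section~5]{DeLeonEtAl2026a} obtain at subgradient-stationary points. The
proposition shows that this balance is also sufficient for global optimality.

\paragraph{Boundary tilts.}
The next result proves the boundary behavior that \citet{DeLeonEtAl2026a}
describe after their theorem. We state it at the upper boundary
\(\delta_+=M_c(1-c)-\mu\). The lower boundary follows because the loss is
unchanged by \((y,a,b,\delta)\mapsto(-y,-b,-a,-\delta)\).

\begin{proposition}[Boundary and exterior tilts]
\label{prop:boundary}
Let \(F\) satisfy the conditions of Theorem~\ref{thm:main}. If
\(\delta>\delta_+\), then \(R\) is unbounded below. If \(\delta=\delta_+\), then
\(R\) is bounded below, and its minimizers are the pairs with \(a=Q(1-c)\) and
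\(F(b)=1\). In particular, there is no minimizer at \(\delta_+\) when the
support is unbounded above.
\end{proposition}

\section{Discussion}
\label{sec:discussion}

The two proofs share one step: the retained mean \(M_c\) is continuous and
increasing, so an admissible tilt selects one window. The profiling proof must
also solve an inner minimization at every midpoint, justify differentiating its
value, and relate the sign of the derivative to \(M_c\). Here those steps are
replaced by expanding one quadratic and taking an expectation. The comparison
covers all finite roots at once, so coincident roots, roots outside the support,
and distant roots need no separate treatment.

The argument depends on the target being among the competitors. A restricted
regression class need not contain the conditional target. In that case
\eqref{eq:excess} still gives the excess risk at each covariate value where the
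theorem applies, but it does not show that the best approximation within the
class exists or is unique.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplement}

\section{Proof of Global Identification}
\label{sec:main-proof}

\begin{proof}[Proof of Proposition~\ref{prop:decomposition}]
Put \(e=(Y-a)(Y-b)\), which is negative exactly when \(a<Y<b\), and write
\[
\rho_c(e)=(c-J)e+\{J-\ind(e<0)\}e.
\]
Since \(0\le J\le1\), the two factors in the last term never have opposite
signs, so its expectation is \(D_J(a,b)\). Since \(e=Y^2-(a+b)Y+ab\) and
\(\E(c-J)=0\),
\[
\E\{(c-J)e\}=\E\{(c-J)Y^2\}+(a+b)\{\E(JY)-c\mu\}.
\]
Adding the expected tilt term \(-c\delta(a+b)+2c\delta\mu\) gives
\eqref{eq:decomposition}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The window.}
The function \(Q:(0,1)\to S\) is the inverse of \(F\) on \(S\). It is integrable
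and strictly increasing, so \(M_c\) is continuous and strictly increasing on
\([0,1-c]\). The intermediate value theorem gives a unique \(u_\delta\), which
is interior by admissibility. Hence \(a_\delta<b_\delta\) are points of \(S\).
Moreover, the average of \(Q\) over \((0,c)\) is below its average over
\((c,1)\), and therefore below its overall average \(\mu\). Thus
\(M_c(0)<\mu\), and in the same way \(\mu<M_c(1-c)\).

\emph{Optimality.}
Take \(J=\ind(a_\delta<Y<b_\delta)=\ind(u_\delta<V<u_\delta+c)\). Then
\(\E(J)=c\) and \(\E(JY)=cM_c(u_\delta)=c(\mu+\delta)\), so
\eqref{eq:decomposition} reads \(R=K_J+D_J\). Since
\(D_J(a_\delta,b_\delta)=0\), this is \eqref{eq:excess}.

\emph{Uniqueness.}
Let \(a\le b\) be any other pair. One of the two distinct points
\(a_\delta,b_\delta\), say \(z\), is then neither \(a\) nor \(b\). Near \(z\),
the product \((y-a)(y-b)\) is nonzero and \(\ind(a<y<b)\) is constant, whereas
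\(\ind(a_\delta<y<b_\delta)\) changes value at \(z\). A short open subinterval of
\(S\) on one side of \(z\) therefore lies in the symmetric difference, and the
integrand in \eqref{eq:excess} is positive there. This subinterval has positive
probability because \(F\) is strictly increasing on \(S\). Hence
\(R(a,b)>R(a_\delta,b_\delta)\).
\end{proof}

\section{Proofs for Atoms and Boundary Tilts}
\label{sec:other-proofs}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Since \(Q\) is integrable, \(M_c\) is continuous. By admissibility a solution
\(u\) exists, and every solution is interior. Fix one and put
\(J=\ind(u<V<u+c)\), so that \(R=K_J+D_J\). Because \(Q\) is nondecreasing,
\(J=1\) when \(Q(u)<Y<Q(u+c)\), and \(J=0\) when \(Y<Q(u)\) or \(Y>Q(u+c)\).
Thus \(D_J\{Q(u),Q(u+c)\}=0\), and this pair attains the minimum \(K_J\).

If \(a\le b\) is any minimizer, then \(D_J(a,b)=0\), so \(J=\ind(a<Y<b)\) almost
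surely on the event \(Y\notin\{a,b\}\). Set \(q(z)=\E(J\mid Y=z)\) at each root
\(z\) that is an atom, and \(q(y)=\ind(a<y<b)\) elsewhere. Then
\(q(Y)=\E(J\mid Y)\) almost surely, which gives \eqref{eq:balance}. Conversely,
given \(q\) as in the statement, apply Proposition~\ref{prop:decomposition} to
\(J'=q(Y)\). We obtain \(R=K_{J'}+D_{J'}\) with \(D_{J'}(a,b)=0\), so the pair is
a minimizer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boundary}]
Put \(z=Q(1-c)\) and \(J=\ind(Y>z)\). Then \(\E(J)=c\) and
\(\E(JY)=c(\mu+\delta_+)\), so
\[
R(a,b)=K_J-c(\delta-\delta_+)(a+b)+D_J(a,b).
\]
For \(b>z\),
\[
D_J(z,b)=\E\{(Y-z)(Y-b)\ind(Y>b)\}\le\E\{(Y-z)^2\ind(Y>b)\},
\]
which tends to zero as \(b\to\infty\). If \(\delta>\delta_+\), it follows that
\(R(z,b)\to-\infty\).

If \(\delta=\delta_+\), the infimum of \(R\) is \(K_J\), and the minimizers are
the zeros of \(D_J\). At such a zero, the uniqueness argument in
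Section~\ref{sec:main-proof} forces \(z\in\{a,b\}\). The case \(b=z\) is
impossible, since the integrand of \(D_J\) would be positive on \(\{Y>z\}\).
Hence \(a=z<b\), and the last display shows that \(D_J(z,b)=0\) exactly when
\(F(b)=1\).
\end{proof}

\end{document}
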